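# A Three-Halves Theorem for Non-linear Successive Overrelaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-linear SOR process solves each equation of a system for its own unknown and extrapolates the result by a factor $\omega$. For systems $0\in Ax+\phi(x)$, with $A$ symmetric positive definite and $\phi$ diagonal and maximal monotone, we ask which $\omega\in[1,2)$ give convergence for every $\phi$ and every starting vector. If $A$ is consistently ordered, or is a Stieltjes matrix in any ordering, then every $\omega\le 3/2$ does, at a geometric rate independent of $\phi$. The constant $3/2$ is best possible for both classes. If $A$ is consistently ordered and its Jacobi matrix has spectral radius $\mu\ge 7/10$, the exact condition is

$$\omega<\frac{6}{3-\mu+\sqrt{\mu^2+6\mu-3}}.$$

Above this value there are smooth $\phi$ for which the process has an attracting cycle of period three. For general positive definite matrices, no $\omega>1$ works in all dimensions. The results are applied to mildly non-linear elliptic difference equations and to an extrapolated form of alternating projections.

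## 1. Introduction

Discrete analogues of boundary value problems such as $\Delta u=\sigma(u)$ lead to systems

$$0\in Ax+\phi(x),\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n)), \tag{1.1}$$

in which $A$ is symmetric positive definite and the $\phi_i$ are continuous and non-decreasing. We allow the $\phi_i$ to differ from one another. We also admit maximal monotone graphs, so that obstacle problems are included. The non-linear SOR process, or extrapolated Gauss-Seidel process, solves the $i$-th relation of (1.1) for its $i$-th unknown, using the latest values of the others. If $w_i^k$ is the result, it sets

$$x_i^k=x_i^{k-1}+\omega\,(w_i^k-x_i^{k-1}). \tag{1.2}$$

Ortega and Rockoff [1] determined the asymptotic rate of this process by linearization. For smooth $\phi$ and a class of consistently ordered Stieltjes matrices, they showed that it converges locally for every $0<\omega<2$, at least as fast as on the linear problem. Their theory does not address arbitrary starting vectors, and that is the question treated here.

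Global convergence for $\omega\le1$ is classical; see Bers [2], Schechter [3] and Ortega and Rheinboldt [4]. For a Stieltjes matrix whose Jacobi matrix has spectral radius $\mu$, the usual contraction argument in a weighted maximum norm reaches $\omega<2/(1+\mu)$. This bound tends to 1 as the mesh is refined. Larger parameters have been justified for this process or its Newton variant in [5]–[8], but the admissible values there depend on the non-linearity or are adjusted during the iteration. We know of no earlier result that gives a fixed $\omega>1$ for all meshes and all $\phi$. (Projected SOR [10] extrapolates *before* the constraint is imposed and is a different process. It decreases the energy, whereas (1.2) need not.)

Call $\omega\in[1,2)$ *safe* for $A$ if the process converges for every $\phi$ and every $x^0$. We show that all of $[1,3/2]$ is safe when $A$ is consistently ordered or is a Stieltjes matrix. For consistently ordered $A$ with $\mu\ge7/10$, we show that $\omega$ is safe if and only if

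$$\omega<\omega^*(\mu)\equiv\frac{6}{3-\mu+\sqrt{\mu^2+6\mu-3}}. \tag{1.3}$$

As $\mu\to1$, $\omega^*(\mu)$ decreases to $3/2$, while Young's optimum parameter increases to 2. For the five-point Laplacian on the unit square, Young's parameter is safe precisely when the mesh size is at least $1/9$.

Section 2 treats the error equation as a linear difference equation with a monotone perturbation of unrestricted size. Section 3 constructs periodic solutions. Section 4 combines the two to prove the statements above. It also shows that, for fixed $\omega<3/2$ and consistently ordered $A$ with $\mu$ near 1, the convergence factor of the linear problem holds globally, and that positive definiteness alone makes no $\omega>1$ safe in all dimensions. Section 5 contains applications.

The tools come from control theory. Lemma 2 uses a multiplier of the type introduced by O'Shea and Younis [11] and Zames and Falb [12]. Lemma 3 is a continuation argument in the manner of Megretski and Rantzer [13]. Lessard, Recht and Packard [14] applied such multipliers, with exponential weights, to optimization methods. Our cycles adapt to systems the construction of Seiler and Carrasco [15] for a single non-linearity. Related cycles are known for the heavy-ball method [16] and for relaxed ADMM [17]. What makes an exact answer possible here is the factorization (2.6), by which one explicit multiplier succeeds right up to the parameter at which a cycle of period three appears.

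## 2. Linear Difference Equations with Monotone Perturbations

Let the coordinates of $R^n$ be partitioned into blocks, and let $x_i$ denote the $i$-th block of $x$. Norms are Euclidean, and inequalities between Hermitian matrices refer to their quadratic forms. For a real, strictly block lower triangular matrix $L$, put

$$B=L+L^T,\qquad A=I-B,\qquad H(\theta)=e^{i\theta}L+e^{-i\theta}L^T .$$

For $1\le\omega<2$, put

$$\beta=\omega-1,\qquad b(\omega)=\frac{1-\beta+\beta^2}{\omega\beta}=1+\frac1\beta-\frac3\omega .$$

The function $b$ is strictly decreasing, with $b(1)=\infty$, $b(3/2)=1$ and $b(5/3)=7/10$.

In this section we assume that $\omega\le5/3$, that $A\ge0$, and that $\|H(\theta)\|\le\nu$ for all $\theta$. We write $c=\cos\theta$, $s=\sin\theta$ and $H=H(\theta)$. The identities $2L=H(0)-iH(\pi/2)$ and $B=cH-sH(\theta+\pi/2)$ give

$$\|L\|\le\nu,\qquad \|(I-cH)-A\|\le\nu|s|. \tag{2.1}$$

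**Definition 1.** Let $0<\lambda\le1$. A sequence $\{x^k\}_{k\ge0}$ is an *$(L,\lambda)$-sequence* if there are vectors $w^k,g^k$ and a function $\Phi(x)=\sum\Phi_i(x_i)$, with each $\Phi_i$ closed and convex and $\Phi_i\ge\Phi_i(0)=0$, such that for $k\ge1$

$$x^k=\omega w^k-\beta x^{k-1},\qquad w^k+g^k=Lx^k+L^Tx^{k-1},\qquad \lambda^kg^k\in\partial\Phi(\lambda^kw^k). \tag{2.2}$$

The errors of the SOR process will be $(L,1)$-sequences. Values $\lambda<1$ are needed only for Theorem 5.

Given $\Phi$ and $x^0$, the sequence is determined block by block. Each $w_i^k$ is the image of known quantities under a proximal map, which is non-expansive and fixes the origin. Every tail of an $(L,\lambda)$-sequence is again one, with a rescaled $\Phi$.

Since $\langle g^k,w^k\rangle\ge0$ and $\langle Lw,w\rangle\le\frac12\|w\|^2$, we have

$$\|w^k\|^2\le\langle\omega Lw^k+(L^T-\beta L)x^{k-1},w^k\rangle\le\tfrac\omega2\|w^k\|^2+\omega\nu\|x^{k-1}\|\,\|w^k\| .$$

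Hence

$$\|w^k\|+\|x^k\|+\|g^k\|\le C_0\|x^{k-1}\|, \tag{2.3}$$

where $C_0$ depends only on an upper bound for $\nu$.

For $a\ge0$ define

$$P(y)=(1+ay^2)\,[(1-\beta)^2+\beta y^2],\qquad Q(y)=\beta y+ay\,(y^2-1+\beta).$$

Our basic hypothesis is that, for some $a\in[0,5/2]$ and $\delta>0$,

$$P(y)-\omega\nu|Q(y)|\ge\delta,\qquad 0\le y\le2. \tag{2.4}$$

**Lemma 1.** *Let $m=\min\{2,\omega b(\omega)\}$. If $\omega\nu<m$, then (2.4) holds with $\delta=(1-\omega\nu/m)/9$.*

*Proof.* Since $P\ge(1-\beta)^2\ge1/9$, it suffices to find $a\in[0,5/2]$ with

$$P(y)\ge m|Q(y)|\quad\text{for all real }y. \tag{2.5}$$

Let $\beta_0=(3-\sqrt5)/2$. If $\beta\le\beta_0$, then $m=2$ and $(1-\beta)^2\ge\beta$. The choice $a=0$ gives $P\ge\beta(1+y^2)\ge2|Q|$.

If $\beta_0\le\beta\le2/3$, then $m=\beta^{-1}-1+\beta$, and we take

$$a=\frac{\beta-(1-\beta)^2}{m(2-\beta)-2\beta}.$$

Comparison of coefficients, using $m\beta=(1-\beta)^2+\beta$, shows that

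$$P(y)-mQ(y)=(y-1)^2\,\big[a\beta y^2+a(2\beta-m)y+(1-\beta)^2\big]. \tag{2.6}$$

On this interval the numerator of $a$ increases from 0 and its denominator decreases to $2/9$. Thus $a$ increases with $\beta$, and so does $2\beta-m$. Some of their values are:

| $\beta$ | $\beta_0$ | $1/2$ | $3/5$ | $2/3$ |
|---|---|---|---|---|
| $a$ | $0$ | $1/5$ | $33/43$ | $5/2$ |
| $2\beta-m$ | $1-\sqrt5$ | $-1/2$ | $-1/15$ | $1/6$ |

On the three subintervals, $a(2\beta-m)^2$ is therefore at most $0.31$, $0.20$ and $0.07$, respectively. The quantity $4\beta(1-\beta)^2$ is at least $1/2$ on the first and at least $8/27$ on the other two. So the bracket in (2.6) has non-positive discriminant, and $P\ge mQ$ on the real line. Since $P$ is even and $Q$ is odd, (2.5) follows. ∎

For a square summable sequence we set $x^k=0$ for $k<0$ and $\hat x(\theta)=\sum x^ke^{-2ik\theta}$. Integrals are mean values over $|\theta|\le\pi/2$, so that $\int\|\hat x\|^2=\sum\|x^k\|^2$.

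**Lemma 2.** *Assume (2.4). Let $0<\varepsilon\le\delta/4$ and $\lambda^{-2}\le1+\varepsilon/4$. Then every square summable $(L,\lambda)$-sequence satisfies*

$$\int\Big[\delta s^2\|\hat x\|^2+\varepsilon\omega^2\,\hat x^*(I-cH)\hat x\Big]\le C_1\|x^0\|^2, \tag{2.7}$$

*where $C_1$ depends only on an upper bound for $\nu$.*

*Proof.* Set $w^0=0$ for the moment, and let $F_k=\lambda^{-2k}\Phi(\lambda^kw^k)$. For $k\ge1$ we have $0\le F_k\le\langle g^k,w^k\rangle$, so $\sum F_k<\infty$. The subgradient inequality, together with $\Phi(\lambda^2u)\le\lambda^2\Phi(u)$, gives

$$\langle g^k,w^k-\lambda w^{k-1}\rangle\ge F_k-F_{k-1},\qquad \langle g^k,w^k-\lambda^2w^{k+2}\rangle\ge F_k-F_{k+2}.$$

Both left-hand sides thus have non-negative sums over $k\ge1$. Multiply these sums by $\lambda^{-1}$ and $a\lambda^{-2}$ and add. Since $\lambda^{-1}+a\lambda^{-2}\le1+a+\varepsilon$, we obtain

$$\sum_{k\ge1}\langle g^k,\,(1+a+\varepsilon)w^k-w^{k-1}-aw^{k+2}\rangle\ge0. \tag{2.8}$$

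Now redefine $w^k$ and $g^k$ for $k\le0$ by the two linear equations in (2.2). They vanish for $k<0$. Let $\Sigma$ be the sum (2.8), formed with these values and extended over all integers $k$. The terms that change involve only $w^0,g^0,g^1,w^2$, so (2.3) gives $-\omega^2\Sigma\le C_1\|x^0\|^2$.

To evaluate $\Sigma$, put

$$z=e^{i\theta}+\beta e^{-i\theta},\qquad M=(1-e^{-2i\theta})+a(1-e^{4i\theta})+\varepsilon .$$

Then $\hat w=e^{-i\theta}(z/\omega)\hat x$ and $\hat g=e^{-i\theta}(H-z/\omega)\hat x$. By Parseval's identity,

$$-\omega^2\Sigma=\int\hat x^*\big[\,|z|^2\operatorname{Re}M-\omega\operatorname{Re}(Mz)\,H\,\big]\hat x .$$

With $y=2c$ we have $\cos\theta-\cos3\theta=2s^2y$ and $\cos\theta-\cos5\theta=2s^2y(y^2-1)$. Consequently

$$|z|^2=(1-\beta)^2+\beta y^2=\omega^2-4\beta s^2,$$

$$\operatorname{Re}M=2s^2(1+ay^2)+\varepsilon,\qquad \operatorname{Re}(Mz)=2s^2Q(y)+\varepsilon\omega c .$$

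The matrix in the integrand is therefore

$$2s^2\,[P(y)-\omega Q(y)H]-4\beta\varepsilon s^2+\varepsilon\omega^2(I-cH).$$

By (2.4) and $4\beta\varepsilon\le\delta$, it is at least $\delta s^2+\varepsilon\omega^2(I-cH)$. ∎

The next lemma removes the assumption of square summability.

**Lemma 3.** *Let $K>1$. Suppose that, for every $\tau\in[0,1]$, every square summable $(\tau L,\lambda)$-sequence satisfies $\sum\|x^k\|^2\le K\|x^0\|^2$. Then every $(L,\lambda)$-sequence satisfies*

$$\|x^k\|^2\le K(1-1/K)^k\|x^0\|^2. \tag{2.9}$$

*Proof.* For a square summable $(\tau L,\lambda)$-sequence, let $T_k=\sum_{j\ge k}\|x^j\|^2$. The hypothesis applied to tails gives $T_k\le K(T_k-T_{k+1})$. Hence $T_{k+1}\le(1-1/K)T_k$, and (2.9) holds for such a sequence.

Choose $r$ with $K(1-1/K)^r\le1/4$. Let $\Lambda(\tau)$ be the supremum of $\|x^r\|/\|x^0\|$ over all $(\tau L,\lambda)$-sequences with $x^0\ne0$. The vector $x^r$ is obtained from $x^0$ by a fixed number of operations. Each is either linear, with coefficients affine in $\tau$, or a non-expansive map that fixes 0 and does not depend on $\tau$. So for the same $\Phi$ and $x^0$,

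$$\|x^r(\tau)-x^r(\tau')\|\le C|\tau-\tau'|\,\|x^0\|,$$

with $C$ independent of $\Phi$ and $x^0$. Since $\Lambda(0)=\beta^r<1$, the function $\Lambda$ is finite and continuous.

If $\Lambda(\tau)<1$, then all $(\tau L,\lambda)$-sequences are square summable, and therefore $\Lambda(\tau)\le1/2$. Thus $\Lambda$ takes no value in $(1/2,1)$, and continuity gives $\Lambda(1)\le1/2$. All $(L,\lambda)$-sequences are then square summable and satisfy (2.9). ∎

**Theorem 1.** *Let $1\le\omega\le5/3$ and $A\ge\alpha I$ with $\alpha>0$, and assume (2.4). Then every $(L,1)$-sequence satisfies (2.9), with $K$ depending only on $\alpha$, $\delta$ and $\nu$.*

*Proof.* Since $B$ has trace zero, $\alpha\le1$. So $\tau L$ satisfies the hypotheses with the same constants for $0\le\tau\le1$. By (2.1),

$$I-cH\ge\alpha-\nu|s|\ge\frac\alpha2-\frac{\nu^2s^2}{2\alpha}.$$

For $\varepsilon=\alpha\delta/(4+4\nu^2)$, the integrand of (2.7) is therefore at least $\frac12\varepsilon\alpha\|\hat x\|^2$. Now apply Lemma 3. ∎

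For $\omega<3/2$ and $\nu\le1$ there is also a bound that does not involve $\alpha$.

**Theorem 2.** *Let $1\le\omega\le\bar\omega<3/2$ and $\nu\le1$. There are $\lambda_0<1$ and $C$, depending only on $\bar\omega$, such that for $\lambda_0\le\lambda\le1$ every $(L,\lambda)$-sequence satisfies*

$$\sup_k\|x^k\|^2+\sum_{k\ge1}\|x^k-x^{k-1}\|^2\le C\|x^0\|^2 .$$

*Proof.* Here $m\ge3/2$, so (2.4) holds with $\delta=(1-2\bar\omega/3)/9$. Take $\varepsilon=\delta/4$ and $\lambda_0=(1+\varepsilon/4)^{-1/2}$. Below, $C$ denotes various constants depending only on $\bar\omega$.

We may assume $\nu<1$, since the general case follows by replacing $L$ with $\tau L$ and letting $\tau\uparrow1$. The integrand of (2.7) is then at least $\varepsilon(1-\nu)\|\hat x\|^2$. By Lemma 3 every $(L,\lambda)$-sequence is square summable, so (2.7) applies to it. Define

$$u^k=\tfrac12(x^k+x^{k-1}),\qquad d^k=\tfrac12(x^k-x^{k-1}),$$

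$$p^k=Lx^k+L^Tx^{k-1}-u^k=-Au^k+(L-L^T)d^k .$$

We have $\|\hat d\|=|s|\,\|\hat x\|$. Also $0\le I-cH\le2$, so $\|(I-cH)\hat x\|^2\le2\hat x^*(I-cH)\hat x$. It follows from (2.7) and (2.1) that

$$\sum_{k\ge0}\big(\|d^k\|^2+\|Ax^k\|^2+\|p^k\|^2\big)\le C\|x^0\|^2. \tag{2.10}$$

It remains to bound $\|x^r\|$. Let $\eta=(2-\omega)/\omega\in[1/3,1]$. For $k\ge1$ we have $w^k=u^k+\eta d^k$ and $g^k=p^k-\eta d^k$. The inequality $\langle g^k,w^k\rangle\ge0$ then gives

$$\tfrac\eta4\big(\|x^k\|^2-\|x^{k-1}\|^2\big)\le\langle p^k,u^k\rangle+\eta\langle p^k,d^k\rangle .$$

Summing and using (2.10), we find

$$\tfrac1{12}\|x^r\|^2\le\sum_{k=0}^r\langle p^k,u^k\rangle+C\|x^0\|^2. \tag{2.11}$$

For an arbitrary square summable sequence, with $u,d,p$ formed in the same way,

$$\sum_k\langle p^k,u^k\rangle=\int\hat x^*(cH-c^2)\hat x\le\int s^2\|\hat x\|^2=\sum_k\|d^k\|^2 .$$

Apply this to $x^0,\dots,x^r,qx^r,q^2x^r,\dots$ with $q=5/7$. For $k>r$ the vectors $u^k$ and $d^k$ are parallel, so $\langle p^k,u^k\rangle=-\langle Au^k,u^k\rangle$. Summing the geometric series gives

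$$\sum_{k=0}^r\langle p^k,u^k\rangle\le\sum_{k=0}^r\|d^k\|^2+\tfrac1{24}\|x^r\|^2+\tfrac32\langle Ax^r,x^r\rangle .$$

With (2.10) and (2.11), this yields $\|x^r\|^2\le C\|x^0\|^2+C\|x^0\|\,\|x^r\|$. Hence $\|x^r\|\le C\|x^0\|$. ∎

## 3. Periodic Solutions

The double root $y=1$ in (2.6) corresponds to $\theta=\pi/3$, that is, to period three. We now construct solutions with this period of

$$x^k=\omega w^k-\beta x^{k-1},\qquad w^k+g^k=Lx^k+L^Tx^{k-1},\qquad g^k\in\phi(w^k). \tag{3.1}$$

**Theorem 3.** *Let $1<\omega<2$. Suppose that $H(\pi/3)v=\kappa v$, where $v\ne0$, $\kappa\ge b(\omega)$, and the cube of every coordinate of $v$ is real. Then there are maximal monotone graphs $\phi_1,\dots,\phi_n$, one for each coordinate, for which (3.1) has a non-constant solution of period three. If $\kappa>b(\omega)$, the $\phi_j$ can be taken to be increasing $C^\infty$ functions for which this cycle is attracting.*

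*Proof.* Let $z=e^{i\pi/3}+\beta e^{-i\pi/3}$, and let $W\ne0$ be a complex number. Put $X=\omega e^{i\pi/3}W/z$ and $G=(\omega\kappa/z-1)W$. The complex sequences

$$(x^k,w^k,g^k)=e^{2\pi ik/3}\,(Xv,\,Wv,\,Gv) \tag{3.2}$$

satisfy the two linear equations in (3.1), and so do their real parts. Since $|z|^2=\omega\beta\,b(\omega)$ and $\bar z=\beta+(1-\beta)e^{-i\pi/3}$,

$$\frac GW=\Big(\frac{\kappa}{b(\omega)}-1\Big)+\frac{\kappa(1-\beta)}{\beta\,b(\omega)}\,e^{-i\pi/3}. \tag{3.3}$$

Thus $-\pi/3\le\arg(G/W)<0$, and the first inequality is strict if $\kappa>b(\omega)$.

The rays whose arguments are multiples of $\pi/3$ divide the plane into six sectors. As $\xi$ ranges over the interior of one sector, the three numbers $\operatorname{Re}(e^{2\pi ik/3}\xi)$ remain distinct and keep their order. Choose $W$ so that $W$ and $G$ lie in one closed sector, and in its interior if $\kappa>b(\omega)$.

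Multiplication by a non-zero coordinate $v_j$ permutes the sectors. So, after taking real parts, the three points $(w_j^k,g_j^k)$ form a monotone subset of $R^2$. If $v_j=0$, this set is the origin. Any maximal monotone graph containing the set serves as $\phi_j$.

If $\kappa>b(\omega)$, each of these sets is a single point or is strictly increasing. For any $t>0$ we can then pass through it an increasing $C^\infty$ function with slope $t$ at its points. The map $(1+\phi_j)^{-1}$ has slope $1/(1+t)$ at every argument that occurs in the cycle. As $t\to\infty$, the Jacobian matrix of $x^{k-1}\mapsto x^k$ at each point of the cycle tends to $-\beta I$. The cycle is therefore attracting for large $t$. ∎

Two families of matrices have suitable eigenvectors. Following Young [9], we call $A$ *consistently ordered* if there are integers $\ell_i$ such that $\ell_i=\ell_j+1$ whenever $i>j$ and the block $A_{ij}$ is non-zero.

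**Lemma 4.** *Let $A$ be consistently ordered and let $\mu=\rho(B)$. Then $\|H(\theta)\|=\mu$ for all $\theta$, and $\mu<1$ if $A$ is positive definite. Moreover, $H(\pi/3)$ has an eigenvector for the eigenvalue $\mu$ whose coordinates have real cubes.*

*Proof.* With $S_\theta=\operatorname{diag}(e^{i\ell_j\theta}I)$ we have $H(\theta)=S_\theta BS_\theta^{-1}$. Taking $\theta=\pi$ shows that the spectrum of $B$ is symmetric about 0. So $\mu$ is the largest eigenvalue of $B$, and it is less than 1 if $A>0$. If $p$ is a real eigenvector for $\mu$, take $v=S_{\pi/3}\,p$. ∎

**Lemma 5.** *Let $n\ge7$ and $n\equiv1\pmod3$, and let all blocks have size one. There is a positive definite $A=I-L-L^T$ for which $H(\pi/3)$ has the eigenvector $v_j=e^{2\pi ij/3}$ with an eigenvalue $\kappa>n/5$.*

*Proof.* Let $\gamma=2\pi(n+2)/(3n)$, so that $n\gamma$ is a multiple of $2\pi$. For $0<\tau<1$, put $A_{jk}=\tau\cos(j-k)\gamma$ when $j\ne k$. Then $A$ is $(1-\tau)I$ plus a Gram matrix, and is positive definite.

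Let $\zeta=e^{-2\pi i/3}$, and note that $\zeta^n=\zeta$. Substituting $l=j-k$ for $k<j$ and $l=n+j-k$ for $k>j$ gives

$$(Lv+\zeta L^Tv)_j=-\tau v_j\sum_{l=1}^{n-1}\zeta^l\cos l\gamma .$$

So $v$ is an eigenvector of the Hermitian matrix $H(\pi/3)=e^{i\pi/3}(L+\zeta L^T)$, and its eigenvalue $\kappa$ is real. The real part of $e^{i\pi/3}\zeta^l$ is $-1$ if $l\equiv2\pmod3$ and is $1/2$ otherwise. Using $\sum_{l=1}^{n-1}\cos l\gamma=-1$, we obtain

$$\frac\kappa\tau=\frac12+\frac32\sum_{l=2,5,\dots,n-2}\cos l\gamma=\frac12-\frac{3\sin(\gamma/2)}{2\sin(3\gamma/2)}=\frac12-\frac{3}{2(1+2\cos\gamma)} .$$

Since $\gamma=2\pi/3+4\pi/(3n)$, we have $0<-(1+2\cos\gamma)\le4\pi/(\sqrt3\,n)$. Hence $\kappa/\tau>3\sqrt3\,n/(8\pi)>n/5$, and we take $\tau$ close to 1. ∎

## 4. The SOR Process and Its Range of Global Convergence

We return to (1.1), now in block form. Let $A$ be symmetric with positive definite block diagonal $D$, and let $\phi_i=\partial\Phi_i$, where $\Phi_i$ is a closed proper convex function of the $i$-th block. In the *point* case, where all blocks have size one, these $\phi_i$ are exactly the maximal monotone graphs. The process consists of (1.2) together with

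$$0\in\sum_{j<i}A_{ij}x_j^k+A_{ii}w_i^k+\sum_{j>i}A_{ij}x_j^{k-1}+\phi_i(w_i^k). \tag{4.1}$$

The change of variables $x\mapsto D^{1/2}x$ reduces the problem to the case $D=I$. We make this change once and for all, so that norms of errors are $D$-norms in the original variables. Then $A=I-L-L^T$, the Jacobi matrix is $B$, and the process is (3.1). We put

$$\mu=\rho(B),\qquad \nu=\max_\theta\|H(\theta)\| .$$

Let $x^*$ be a solution of (1.1). There is exactly one if $A$ is positive definite. The errors $x^k-x^*$ form an $(L,1)$-sequence, for the functions

$$t\mapsto\Phi_i(x_i^*+t)-\Phi_i(x_i^*)+\langle(Ax^*)_i,t\rangle .$$

By Lemma 4, $\nu=\mu<1$ for every consistently ordered positive definite matrix. In any ordering we have $\nu\le\rho(|B|)$, where $|B|$ is the matrix of absolute values. So in the point case $\nu<1$ also holds for every Stieltjes matrix, and for every symmetric irreducibly diagonally dominant matrix with positive diagonal.

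**Theorem 4.** *Let $A$ be symmetric positive definite and let $1\le\omega<2$.*

*(a) Suppose that $\nu<1$. If $\omega\le3/2$, or more generally if $\omega\le5/3$ and $\nu<b(\omega)$, then for every $\phi$ and every $x^0$*

$$\|x^k-x^*\|\le Cq^k\|x^0-x^*\|,$$

*where $C$ and $q<1$ depend only on $\nu$ and $\omega$.*

*(b) Suppose that $A$ is consistently ordered and $\mu\ge7/10$. Then $\omega$ is safe for $A$ if and only if $\omega<\omega^*(\mu)$. If $\omega>\omega^*(\mu)$, there is a $C^\infty$ function $\phi$ for which an open set of starting vectors is attracted to a cycle of period three.*

*Proof.* (a) If $\omega\le3/2$, then $b(\omega)\ge1>\nu$, so the first case is contained in the second. In the second case $\omega\nu<\min\{2,\omega b(\omega)\}$. Apply Lemma 1, and then Theorem 1 with $\alpha=1-\nu$.

(b) The equation $b(\omega)=\mu$ is equivalent to

$$(1-\mu)\omega^2-(3-\mu)\omega+3=0 .$$

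Its root in $(1,2)$ is $\omega^*(\mu)$, and $\omega^*(\mu)\le5/3$ because $\mu\ge b(5/3)$. If $\omega<\omega^*(\mu)$, then $\nu=\mu<b(\omega)$ and (a) applies. If $\omega\ge\omega^*(\mu)$, then $\mu\ge b(\omega)$, with strict inequality when $\omega>\omega^*(\mu)$. Lemma 4 and Theorem 3 supply the cycles. ∎

Since $\omega^*(\mu)\to3/2$ as $\mu\to1$, the constant $3/2$ in (a) cannot be increased, even for consistently ordered Stieltjes matrices.

The next result is a global form of the comparison in [1] between the non-linear and the linear problem.

**Theorem 5.** *Let $1\le\omega<3/2$. There are $\mu_0<1$ and $C$, depending only on $\omega$, with the following property. Let $A$ be symmetric positive definite and consistently ordered, with $\mu\ge\mu_0$. Let $\lambda$ be the spectral radius of its linear SOR matrix, and let $\ell=\max\ell_i-\min\ell_i$. Then for every $\phi$ and every $x^0$,*

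$$\|x^k-x^*\|\le C\lambda^{k-\ell/2}\|x^0-x^*\|,\qquad k=0,1,\dots.$$

*Proof.* By Young's theory [9], for $\mu$ near 1 the number $\lambda$ is the largest root of

$$\lambda+\beta=\omega\mu\sqrt\lambda, \tag{4.2}$$

and $\lambda\to1$ as $\mu\to1$. Fix $\bar\omega\in(\omega,3/2)$, and take $\lambda_0$ from Theorem 2. Choose $\mu_0$ so that $\lambda\ge\lambda_0$ and $\tilde\omega\equiv1+\beta/\lambda\le\bar\omega$.

Translate $x^*$ to the origin as above, and let $S=\operatorname{diag}(\lambda^{\ell_i/2}I)$. Then $S^{-1}LS=\lambda^{-1/2}L$ and $S^{-1}L^TS=\lambda^{1/2}L^T$. Substitute

$$x^k=(\omega/\tilde\omega)\lambda^kS\tilde x^k,\qquad w^k=\lambda^kS\tilde w^k,\qquad g^k=\lambda^kS\tilde g^k .$$

The new variables satisfy (2.2) with parameter $\tilde\omega$, weight $\lambda$, functions $\lambda^{-\ell_i}\Phi_i(\lambda^{\ell_i/2}\,\cdot)$, and matrix

$$\tilde L=\frac{\omega}{\tilde\omega\sqrt\lambda}\,L=\frac L\mu ,$$

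where the last equality is (4.2). By Lemma 4, the value of $\nu$ for $\tilde L$ is 1. Theorem 2 gives $\|\tilde x^k\|\le C\|\tilde x^0\|$, and the condition number of $S$ is $\lambda^{-\ell/2}$. ∎

The factor $\lambda$ is best possible, since $\phi=0$ is allowed. Theorem 2 also covers singular matrices, such as the Laplacians of connected graphs in any ordering.

**Corollary to Theorem 2.** *Let $\nu\le1$ and $1\le\omega<3/2$. If (1.1) has a solution, then the process converges to a solution from every $x^0$.*

*Proof.* By Theorem 2 the iterates are bounded and $x^k-x^{k-1}\to0$. A sweep is a continuous map, so any cluster point $\bar x$ is a fixed point and hence a solution. Theorem 2 applied to tails gives $\|x^k-\bar x\|\le C\|x^j-\bar x\|$ for all $k\ge j$. Therefore $x^k\to\bar x$. ∎

For linear systems, the Ostrowski-Reich theorem requires only positive definiteness. In the non-linear problem, that hypothesis alone leaves an interval of length of order $1/n$ above $\omega=1$.

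**Theorem 6.** *For the point process, every $\omega\in[1,1+1/(3n)]$ is safe for every symmetric positive definite matrix of order $n$. If $n\ge7$ and $n\equiv1\pmod3$, there is such a matrix for which no $\omega\in[1+5/n,2)$ is safe.*

*Proof.* The entries of $B$ have modulus less than 1, so $\nu\le n-1$. If $\beta\le1/(3n)$, then

$$2\omega\beta\nu\le\tfrac23(1+\beta)(1-3\beta)<(1-\beta)^2 .$$

Thus (2.4) holds with $a=0$, and Theorem 1 applies. If $\beta\ge5/n$, then $b(\omega)<1/\beta\le n/5$, and Lemma 5 and Theorem 3 give a cycle. ∎

## 5. Applications

**5.1** Consider the five-point equations on the unit square, with $h=1/N$ and Dirichlet data:

$$4x_{ij}-x_{i-1,j}-x_{i+1,j}-x_{i,j-1}-x_{i,j+1}+h^2\sigma_{ij}(x_{ij})=0,\qquad 1\le i,j\le N-1. \tag{5.1}$$

In the natural ordering the matrix is consistently ordered, with $\mu=\cos\pi h$. Young's optimum parameter is $\omega_b=2/(1+\sin\pi h)$. Table 1 compares it with the maximum-norm bound and with the exact limit of the safe range.

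| $h$ | $2/(1+\mu)$ | $\omega^*(\mu)$ | $\omega_b$ |
|---|---|---|---|
| $1/10$ | 1.025 | 1.519 | 1.528 |
| $1/20$ | 1.006 | 1.505 | 1.729 |
| $\to0$ | 1 | 3/2 | 2 |

*Table 1.*

For $N\le9$ we have $\omega_b<3/2$. For $N\ge10$ we have $\omega_b>\omega^*(\mu)$, by the first row and monotonicity in $N$. So $\omega_b$ is safe exactly when $N\le9$.

By (4.2), a safe parameter gives the linear problem the asymptotic rate

$$-\ln\lambda=\Big(\frac{\omega}{2-\omega}+o(1)\Big)\pi^2h^2,\qquad h\to0 .$$

The largest gain over Gauss-Seidel that a fixed parameter can guarantee therefore tends to a factor of 3. Theorem 5 shows that on fine meshes every smaller factor is achieved globally and uniformly in the non-linearity. Here $\ell=2N-4$, so $\lambda^{-\ell/2}\to1$.

**5.2** The parameters tabulated in [1] for $h=1/20$ all exceed $\omega^*$, and those runs converged. This is consistent with Theorem 4, whose cycles use specially chosen functions that vary from point to point. However, global convergence can fail even for one of the test problems of [1], namely $\Delta u=u^3$ with zero boundary values.

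**Theorem 7.** *There is an $\omega_1<2$ such that, for $\omega_1<\omega<2$ and every $N$ divisible by 3, the process applied to (5.1) in the natural ordering, with $\sigma_{ij}(u)=u^3$ and zero boundary values, has a cycle of period five. In particular, this occurs at $\omega=\omega_b$ for all sufficiently large $N$ divisible by 3.*

*Proof.* Let $\psi(u)=u+u^3$, and let $\chi_0,\chi_1,\dots$ be the periodic sequence $0,1,1,0,-1,-1,\dots$. Then $\chi_{i-1}+\chi_{i+1}=\chi_i=\chi_i^3$ and $\chi_0=\chi_N=0$. We seek iterates of the form

$$x_{ij}^k=4h^{-1}\chi_i\chi_j\,\psi(u_t),\qquad t=2k+i+j .$$

The four neighboring values used at the point $(i,j)$ in sweep $k$ have sum $8h^{-1}\chi_i\chi_j\psi(u_{t-1})$. Hence $w_{ij}^k=2h^{-1}\chi_i\chi_ju_{t-1}$, and the process reduces to

$$\psi(u_{t+1})+\beta\psi(u_{t-1})=\tfrac12\omega u_t. \tag{5.2}$$

This equation does not contain $h$.

First let $\omega=2$. The function $\psi(8r^9+r^3-r)-r^3$ is negative at $r=0.76$ and positive at $r=0.77$. If $r$ is a zero between these values, then

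$$u_0=2r^3,\qquad u_{\pm1}=8r^9+r^3-r,\qquad u_{\pm2}=-r$$

defines a non-constant solution of (5.2) of period five. We have $u_0>0.87$ and $|u_2|>0.76$, and $\psi(u_1)=r^3$ gives $u_1>0.38$. The numbers $d_t=1/\psi'(u_t)$ therefore satisfy $d_0<1/3$, $d_1<0.7$ and $d_2<0.4$.

In terms of the variation $y_t$ of $\psi(u_t)$, the linearization of (5.2) is $y_{t+1}+y_{t-1}=d_ty_t$. A solution of period five splits into an odd and an even solution. A non-zero odd solution requires $d_1(1+d_2)=1$. A non-zero even solution requires $2/d_0=d_1+1/(1-d_2)$. The bounds above exclude both. By the implicit function theorem, the periodic solution persists for $\omega$ near 2. ∎

We make no claim that this cycle is attracting.

**5.3** In [1], replacing the exact solution of (4.1) by one Newton step is shown to leave the asymptotic rate unchanged. The two processes nevertheless have different ranges of global convergence, even for smooth convex $\phi$.

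Let $n=1$, $A=1$, $1<\omega<2$ and $K>1/\beta$. Let $\phi(x)$ be $\max\{-1,(K-1)x\}$, smoothed convexly in a small neighborhood of its corner. The extrapolated Newton step is $x\mapsto\omega-\beta x$ on the left branch and $x\mapsto-\beta x$ on the right. It has the attracting cycle

$$\Big\{-\frac{\beta}{1-\beta},\ \frac1{1-\beta}\Big\}.$$

Thus Theorem 4(a) fails for the Newton variant at every $\omega>1$.

**5.4** Let $E_1$ and $E_2$ be non-empty closed convex sets in a Euclidean space whose distance is attained, and let $\Pi_1,\Pi_2$ be the projections onto them. Consider

$$x_1^k=x_1^{k-1}+\omega(\Pi_1x_2^{k-1}-x_1^{k-1}),\qquad x_2^k=x_2^{k-1}+\omega(\Pi_2x_1^k-x_2^{k-1}).$$

This is the block process with $L_{21}=I$, so that $\nu=1$. By the Corollary to Theorem 2, it converges to a nearest pair of points whenever $1\le\omega<3/2$.

For every $\omega\in[3/2,2)$ it can cycle. Identify the plane with the complex numbers. Let $E_1$ be the triangle whose vertices are the cube roots of unity, and let $E_2=-E_1$. Use (3.2) with $v=(1,e^{i\pi/3})$, $\kappa=1\ge b(\omega)$ and $W=1$, without taking real parts. Then $w_j^k$ runs through the vertices of $E_j$. By (3.3), the angle between $g_j^k$ and $w_j^k$ is at most $\pi/3$, so $g_j^k$ lies in the normal cone of $E_j$ at that vertex. Hence (3.2) is a cycle of the iteration.

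**5.5** Two questions are not settled here. For consistently ordered matrices with $\mu<7/10$, Theorem 4 shows that $[1,5/3]$ is safe but does not give the exact range. Nor have we determined the exact range for Stieltjes matrices when every $\phi_i$ is required to be convex.
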